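# Optimal Probe Bounds for Constrained k-means Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—A constrained k-means query asks for k points of a database P ⊂ ℝ^d that minimize the sum of squared distances from a query set Q. McClain and Kumar obtain a 5-approximation from an optimal unconstrained clustering of Q and k exact nearest neighbor searches in P, which we call probes. We show that k randomized probes give expected ratio 3. Computing the probe distribution takes exponential time. Alternatively, O(1/ε²) calls to the same clustering subroutine give 3 + ε. We also improve their bound for approximate subroutines. The constant 3 is optimal when k and d are unrestricted and P is accessible only through probes: even k^{1+o(1)} adaptive randomized probes cannot guarantee a smaller constant. In the same model, for all k ≥ 2 and all sufficiently small ε, expected ratio 1 + ε takes k^{Θ(1/ε²)} probes.

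**Keywords**—k-means, aggregate nearest neighbor queries, approximation algorithms, query complexity, Computational Geometry.

## I. Introduction

Let P and Q be finite nonempty subsets of ℝ^d. The constrained k-means problem is to choose C ⊂ P with 1 ≤ |C| ≤ k so as to minimize

$$g_Q(C)=\sum_{q\in Q}\min_{c\in C}\|q-c\|^2 .$$

For example, P may hold the intersections of a road network embedded in Euclidean space, and Q the homes of customers who are to be served from k depots. The set P is large and is indexed once, while Q changes with each query. We therefore want to answer a query with few searches of the index.

McClain and Kumar [1] cluster Q without looking at P and then move each center to its nearest neighbor in P. Their main theorem bounds the ratio by 5 when both steps are exact. They expected that a better analysis would lower this constant. We show that it cannot be lowered for their algorithm, but that a different choice of the k search locations does better.

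Section II proves an expected ratio of 3 with k searches and extends it to approximate subroutines. Section III shows that 3 is the best constant for k^{1+o(1)} searches in unrestricted dimension. Section IV shows that k^{Θ(1/ε²)} searches are necessary and sufficient for expected ratio 1 + ε, when k ≥ 2, ε is small and the dimension is unrestricted. The remainder of this section fixes the model and reviews earlier work.

### § I-A. Algorithm and Notation

A *probe* at x ∈ ℝ^d returns a point of P nearest to x. A (1+δ)-*approximate probe* returns a point of P whose distance from x is at most 1 + δ times the smallest. Probes are exact unless we say otherwise.

An algorithm knows Q and k, learns about P only through probes, and outputs at most k of the points returned to it. The last condition costs at most k extra probes, since an algorithm can probe at its own output. We write ALG for the cost of the output and OPT for the cost of an optimal solution Ĉ ⊂ P. For a randomized algorithm, the instance is fixed before the coins are tossed.

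A *field* is a map f : Q → ℝ^d. Fields carry the inner product ⟨f, f′⟩ = Σ_q ⟨f(q), f′(q)⟩ and its norm. Let ι be the field ι(q) = q. A *clustering* π is a partition of Q into at most k nonempty parts. Let M_π replace a field by its mean on each part. This is the orthogonal projection onto the fields that are constant on the parts. Define

$$u_\pi=M_\pi\iota-\iota .$$

Thus u_π(q) points from q to the centroid of its part, and ‖u_π‖² is the unconstrained cost of π.

Let ĉ(q) be a point of Ĉ nearest to q, and let σ be the clustering that groups points with the same ĉ(q). Put v = ĉ − ι, so that ‖v‖² = OPT.

The procedure Snap(π) probes at the centroid of each part of π and outputs the answers. We denote its cost by ALG(π). The algorithm of [1] applies Snap to a minimizer of ‖u_π‖². Ours is the following.

**Algorithm 1** (Balanced snapping)

1. Find a probability distribution 𝒟 on clusterings that minimizes Ψ(𝒟) = E‖u_π‖² + ½‖E u_π‖², where π ∼ 𝒟.
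2. Draw π from 𝒟 and return Snap(π).

The second term of Ψ favors mixtures in which each query point is displaced in directions that cancel. Step 1 is a convex quadratic program with one variable per clustering. It does not involve P, but it has exponential size. In § II-C we replace it by calls to an ordinary k-means subroutine.

### § I-B. Previous and Related Work

Aggregate nearest neighbor queries with one center were studied by Papadias et al. [2]. The closest work to ours is [1], and we know of no ratio below its 5 for k probes and general k. With a ρ-approximate clustering subroutine and (1+δ)-approximate probes, Theorem 2 of [1] gives

$$\rho+(1+\delta)^2\left(\rho+1+2\sqrt\rho\right). \tag{I.1}$$

Our Theorem 2 removes the term 2√ρ, in expectation and up to an additive ε. Our Lemma 1 is a compact form of the argument in [1].

Har-Peled, Kumar, Mount and Raichel [3] study computation on a point set that is accessible only through probes. Their problems include clustering the hidden set itself.

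For unconstrained Euclidean k-means, the best polynomial-time ratio we know of in the literature is 3 + ln 2 + ε, due to Anand et al. [4]. Such algorithms can serve as our subroutine. Our results concern the number of probes, and we claim no new polynomial-time ratio for algorithms that read all of P.

Bhattacharya, Jaiswal and Kumar [5] and Goyal, Jaiswal and Kumar [6] use D²-sampling to list approximate centroids for an unknown clustering. Their lists contain (k/ε)^{O(k/ε)} k-tuples. The upper bound in § IV-A refines the single-round method of [6], with a reweighting that keeps ε out of the base of the exponential.

We borrow two further ideas. The telescoping sum in Lemma 4 is the standard analysis of online gradient descent [7]. Encoding clients and centers as subsets of consecutive sizes, as we do in Section III, is familiar from the Johnson coverage reductions of Cohen-Addad, Karthik and Lee [8]. Our lower bounds use no complexity assumption.

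## II. k-means with k Probes

We first bound the cost of snapping an arbitrary clustering and deduce the ratio 3. We then show that the algorithm of [1] can be as bad as 5, and finally allow approximate subroutines.

### § II-A. Ratio for Balanced Snapping

We will often use the centroid identity: if S has centroid μ, then for every point a,

$$\sum_{q\in S}\|q-a\|^2=\sum_{q\in S}\|q-\mu\|^2+|S|\,\|a-\mu\|^2. \tag{II.1}$$

**Lemma 1.** *Suppose the probes are (1+δ)-approximate, and let γ = (1+δ)². Every clustering π satisfies*

$$\mathrm{ALG}(\pi)\le\|u_\pi\|^2+\gamma\|u_\pi-v\|^2 .$$

*Proof:* Let S be a part of π with centroid μ, and let a be the answer to the probe at μ. For each q ∈ S we have ĉ(q) ∈ P, so

$$\|a-\mu\|^2\le\gamma\|\mu-\hat c(q)\|^2=\gamma\|u_\pi(q)-v(q)\|^2 .$$

Sum this over q ∈ S, substitute in (II.1), and sum over the parts. ∎

With exact subroutines, ‖u_π‖ ≤ ‖v‖, and the lemma gives the ratio 5. The worst case is u_π = −v. Randomization will cancel the cross term ⟨u_π, v⟩ without any knowledge of v.

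**Lemma 2.** *Let 𝒟 minimize Ψ, and put A = E‖u_π‖² and y = E u_π. Every clustering τ satisfies*

$$A+\|y\|^2\le\|u_\tau\|^2+\langle y,u_\tau\rangle .$$

*Proof:* A minimizer exists because Ψ is continuous on a finite-dimensional simplex. Mix 𝒟 with the point mass at τ, giving the latter weight t. The derivative of Ψ at t = 0 is ‖u_τ‖² − A + ⟨y, u_τ − y⟩, and it must be nonnegative. ∎

**Theorem 1.** *For all P, Q ⊂ ℝ^d and all k, Algorithm 1 makes at most k nonadaptive exact probes and satisfies E[ALG] ≤ 3·OPT.*

*Proof:* Write v = u_σ + w, where w = ĉ − M_σι. The field w is constant on the parts of σ, so it is orthogonal to u_σ. Hence OPT = ‖u_σ‖² + ‖w‖². Lemma 1 with γ = 1, followed by Lemma 2 with τ = σ, gives

$$\begin{aligned}
E[\mathrm{ALG}]&\le \mathrm{OPT}+2\left(A-\langle y,u_\sigma\rangle\right)-2\langle y,w\rangle\\
&\le \mathrm{OPT}+2\|u_\sigma\|^2-2\|y\|^2-2\langle y,w\rangle\\
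&= \mathrm{OPT}+2\|u_\sigma\|^2+\tfrac12\|w\|^2-2\|y+\tfrac12w\|^2\\
&\le 3\,\mathrm{OPT}. \qquad\blacksquare
\end{aligned}$$

### § II-B. Ratio for a Single Optimal Clustering

The next example shows that the algorithm of [1] had to be changed.

**Proposition 1.** *With exact subroutines, the worst-case ratio of the algorithm of [1] is at least 5k/(k+4), even in the plane.*

*Proof:* Fix 0 < h < 2. With i ranging over 1, …, k, let

$$Q=\{(4i\pm1,0)\},\qquad P=\{(4i+2,0)\}\cup\{(4i,h)\}.$$

The points of Q are collinear with spacing 2. A part with j points therefore has cost at least j(j²−1)/3 ≥ 2(j−1). The cost equals 2(j−1) only for a single point or an adjacent pair. So every clustering costs at least 2k, and only the partition into k consecutive pairs attains this value.

The algorithm thus probes at the points (4i, 0), receives the points (4i, h), and pays 2k(1+h²). The centers (4i+2, 0) cost 9 + (2k−1) = 2k + 8. Let h tend to 2. ∎

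### § II-C. Approximate Version

Let Cluster be a subroutine that partitions any finite multiset of points into at most k parts, with unconstrained cost at most ρ ≥ 1 times the optimum. Let the probes be (1+δ)-approximate. Put

$$\gamma=(1+\delta)^2,\qquad \kappa=\frac{2\gamma}{1+\gamma}\in[1,2).$$

The following algorithm repeatedly pushes the query points away from their earlier centroids and clusters them again.

**Algorithm 2** (Shift and recluster), with parameter 0 < λ ≤ 1

1. Set η = λ/(72ρ), T = ⌈72ρ/λ²⌉, and let s₁ be the zero field.
2. For t = 1, …, T:
   - Run Cluster on the points q − s_t(q), q ∈ Q, and let π_t be the resulting partition of Q.
   - Set u_t = u_{π_t} and s_{t+1} = s_t + η(κu_t − 2ρs_t).
3. Draw t uniformly from {1, …, T} and return Snap(π_t).

Both u_t and Snap use the centroids of the original, unshifted points.

**Lemma 3.** *For every t,*

$$\|u_t\|^2+2\langle s_t,u_t\rangle\le\rho\|v+s_t\|^2
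\qquad\text{and}\qquad
\|u_t\|\le\sqrt\rho\,\|v+s_t\|+\|s_t\| .$$

*Proof:* Let R = I − M_{π_t}. This is an orthogonal projection, and u_t = −Rι. The cost of π_t on the shifted points is ‖R(ι − s_t)‖² = ‖u_t + Rs_t‖². Assigning each shifted point q − s_t(q) to ĉ(q) uses at most k centers and costs ‖v + s_t‖². Therefore

$$\|u_t+Rs_t\|^2\le\rho\|v+s_t\|^2 .$$

The first claim follows by expanding the left side, since ⟨u_t, Rs_t⟩ = ⟨u_t, s_t⟩. The second follows from the triangle inequality and ‖Rs_t‖ ≤ ‖s_t‖. ∎

**Lemma 4.** *The fields computed by Algorithm 2 satisfy*

$$\frac1T\sum_{t=1}^T\left(\|u_t\|^2-\kappa\langle u_t,v\rangle\right)\le(\rho+\lambda)\|v\|^2 .$$

*Proof:* Put f_t = 2ρs_t − κu_t and z_t = v + (2/κ)s_t. Then z₁ = v and z_{t+1} = z_t − (2η/κ)f_t. The first claim of Lemma 3 gives

$$\begin{aligned}
\|u_t\|^2-\kappa\langle u_t,v\rangle
&\le\rho\|v\|^2+2\rho\langle v,s_t\rangle+\rho\|s_t\|^2-2\langle s_t,u_t\rangle-\kappa\langle u_t,v\rangle\\
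&=\rho\|v\|^2+\langle z_t,f_t\rangle-(4/\kappa-1)\rho\|s_t\|^2\\
&\le\rho\|v\|^2+\langle z_t,f_t\rangle-\rho\|s_t\|^2 .
\end{aligned}\tag{II.2}$$

Expanding ‖z_{t+1}‖² gives

$$\langle z_t,f_t\rangle=\frac{\kappa}{4\eta}\left(\|z_t\|^2-\|z_{t+1}\|^2\right)+\frac\eta\kappa\|f_t\|^2. \tag{II.3}$$

By the second claim of Lemma 3, ‖f_t‖ ≤ 2√ρ‖v‖ + 6ρ‖s_t‖. Hence

$$\frac\eta\kappa\|f_t\|^2\le\eta\left(8\rho\|v\|^2+72\rho^2\|s_t\|^2\right)\le\frac\lambda9\|v\|^2+\rho\|s_t\|^2. \tag{II.4}$$

Substitute (II.3) and (II.4) in (II.2). The terms in ‖s_t‖² cancel. After averaging over t, the telescoping sum contributes at most κ‖v‖²/(4ηT) ≤ λ‖v‖²/2. Finally, λ/9 + λ/2 ≤ λ. ∎

**Theorem 2.** *Let 0 < ε ≤ 1. Suppose Cluster is ρ-approximate and the probes are (1+δ)-approximate. With λ = ε/(1+γ), Algorithm 2 makes O(ργ²/ε²) calls to Cluster and at most k nonadaptive probes, and*

$$E[\mathrm{ALG}]\le\left(\rho+(1+\delta)^2(\rho+1)+\varepsilon\right)\mathrm{OPT}.$$

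*Proof:* The bound of Lemma 1 can be written as

$$\mathrm{ALG}(\pi_t)\le(1+\gamma)\left(\|u_t\|^2-\kappa\langle u_t,v\rangle\right)+\gamma\|v\|^2 .$$

Average over t and apply Lemma 4. The resulting ratio is (1+γ)(ρ+λ) + γ. ∎

With the exact subroutines of [1], the ratio is 3 + ε. Snapping all T clusterings and keeping the best achieves the bound of Theorem 2 without the random draw, using kT probes.

If Cluster is randomized, the theorem holds conditionally on all T calls meeting their guarantee. With exact probes and the subroutine of [4], the algorithm runs in polynomial time and has ratio 7 + 2 ln 2 + ε ≈ 8.39. The bound (I.1) for that subroutine is about 12.23.

## III. Optimality of the Ratio 3

We now show that adaptivity and a nearly linear number of probes cannot improve Theorem 1. We hide k good centers among decoys. Each decoy serves at most one query point well, and the decoys intercept almost every probe.

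### § III-A. The Instance

Fix an integer ℓ ≥ 2 and a real 0 < θ ≤ 1/2, and let k be large in terms of both. Put h = 1 − θ and L = ⌈1/θ²⌉. Then h√L ≥ 1 and 1/√L ≤ θ.

Let m be the least integer for which N := $\binom m{\ell-1}$ is at least ℓ²k/θ. For large k we have N ≤ 2ℓ²k/θ and m = Θ(k^{1/(ℓ−1)}). Let 𝒮 be the family of ℓ-subsets of [m] = {1, …, m}. Then |𝒮| = Θ(k^{1+1/(ℓ−1)}).

Write 1_F ∈ ℝ^m for the indicator vector of F ⊂ [m]. Draw S₁, …, S_k independently and uniformly from 𝒮, and define three kinds of points.

- The *hidden centers* are the points 1_{S_i}.
- The *query points* are the points 1_F with |F| = ℓ − 1 and F ⊂ S_i for some i. They form the set Q.
- The *decoys* are all points 1_F ± (h/√L)1_U with |F| = ℓ − 1, |U| = L and F ∩ U = ∅. We call F the *base* of the decoy.

The set P consists of the hidden centers and the decoys. The decoys do not depend on the random draw. Probes break ties lexicographically. The hidden centers show that OPT ≤ |Q| ≤ ℓk.

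### § III-B. Few Hidden Centers Are Found

Let top(x) be the set of indices of the ℓ + L largest coordinates of x, with ties broken by index.

**Lemma 5.** *If a probe at x returns the hidden center 1_S, then S ⊂ top(x).*

*Proof:* Suppose that i ∈ S ∖ top(x). Put F = S ∖ {i}, and choose U ⊂ top(x) ∖ S with |U| = L. Let w = ±(h/√L)1_U, with the sign chosen so that ⟨x, w⟩ ≥ 0.

We claim that ⟨x, w⟩ ≥ x_i. This is clear if x_i ≤ 0. If x_i > 0, every coordinate in U is at least x_i, so ⟨x, w⟩ ≥ h√L·x_i ≥ x_i.

Both w and 1_{\{i\}} are orthogonal to 1_F. Hence

$$\|x-(1_F+w)\|^2-\|x-1_S\|^2=h^2-1-2\left(\langle x,w\rangle-x_i\right)<0 .$$

The decoy 1_F + w is therefore strictly closer to x than 1_S, a contradiction. ∎

**Lemma 6.** *There is c = c(ℓ, θ) > 0 with the following property. A deterministic algorithm that makes at most M ≤ c|𝒮| probes receives b := ⌈θk⌉ or more distinct hidden centers with probability at most 2^{−k}.*

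*Proof:* Put Λ = $\binom{\ell+L}{\ell}$. For a run that receives at least b distinct hidden centers, record the following data:

- the set Q, for which there are at most 2^N possibilities;
- the b steps at which the first b distinct hidden centers first appear;
- for each of these steps, with probe x, which of the Λ subsets of top(x) of size ℓ was returned.

Lemma 5 shows that the last item is well defined.

The record lets us replay the run up to its last recorded step. Each probe location is determined by Q and the earlier answers. At a recorded step, the record supplies the answer. At any other step, the answer is the nearest point among the decoys and the hidden centers already seen, with ties broken lexicographically.

So the record determines b distinct members of 𝒮, all of which occur among S₁, …, S_k. Any b fixed distinct members all occur with probability at most (k/|𝒮|)^b. A union bound over the possible records bounds the probability in question by

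$$2^N\binom Mb\Lambda^b\left(\frac k{|\mathcal S|}\right)^b
\le 2^{2\ell^2k/\theta}\left(\frac{e\Lambda c}{\theta}\right)^{b}.$$

Since b ≥ θk, this is at most 2^{−k} when c is small enough in terms of ℓ and θ. ∎

### § III-C. The Cost of Decoys

**Lemma 7.** *If C ⊂ P has at most k points, of which at most θk are hidden centers, then*

$$g_Q(C)\ge h^2\left(3|Q|-2k-2\ell\theta k\right).$$

*Proof:* Consider a query point 1_F. Its squared distance to a hidden center 1_S is 1 if F ⊂ S, and at least 3 otherwise. Its squared distance to a decoy with base F is h².

Now take a decoy 1_{F′} + w with base F′ ≠ F, and put j = |F ∖ F′| ≥ 1. Since w vanishes on F′, we have |⟨1_F − 1_{F′}, w⟩| ≤ jθ. Thus

$$\|1_F-1_{F'}-w\|^2\ge 2j+h^2-2j\theta\ge 2h+h^2\ge3h^2 .$$

So every query point pays at least h², and all but at most k + ℓθk of them pay at least 3h². ∎

**Theorem 3.** *For every integer ℓ ≥ 2 and every 0 < ε ≤ 1 there is c′ > 0 such that the following holds for all sufficiently large k. Every adaptive randomized algorithm that makes at most c′k^{1+1/(ℓ−1)} probes has an instance, in dimension O(k^{1/(ℓ−1)}), on which*

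$$E[\mathrm{ALG}]\ge\left(3-\frac2\ell-\varepsilon\right)\mathrm{OPT}.$$

*In particular, in unrestricted dimension, no algorithm with k^{1+o(1)} probes guarantees a constant expected ratio below 3 for all k.*

*Proof:* Take θ = ε/11, and choose c′ so that Lemma 6 applies. A fixed (ℓ−1)-set lies in S_i with probability ℓ/N. By inclusion–exclusion,

$$E|Q|\ge \ell k-\binom k2\frac{\ell^2}{N}\ge \ell k-\theta k .$$

Fix the coins of the algorithm. By Lemma 6, the bound of Lemma 7 applies to its output except with probability 2^{−k}. That bound never exceeds 3ℓk. Taking the expectation over the instance, for large k we get

$$E[\mathrm{ALG}]\ge \ell k\left[(1-\theta)^2\left(3-\frac2\ell-\frac{3\theta}\ell-2\theta\right)-3\cdot2^{-k}\right]
\ge \ell k\left(3-\frac2\ell-11\theta\right).$$

Now average over the coins. Some fixed instance satisfies the same bound in expectation over the coins alone, and it has 0 < OPT ≤ ℓk. The last statement follows by taking ℓ large and ε small. ∎

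## IV. Generalizing to More Probes

For k = 1, a single probe at the centroid is exact by (II.1), as observed in [1]. In this section we determine how many probes are needed to approach ratio 1 when k ≥ 2.

### § IV-A. Upper Bound

Let B be the set of centroids of a ρ-approximate unconstrained clustering of Q. Let b(q) be a point of B nearest to q. Put

$$r(q)=q-b(q),\qquad \Delta=\sum_{q\in Q}\|r(q)\|^2\le\rho\,\mathrm{OPT}.$$

If Δ = 0, then |Q| ≤ k, and probing at every point of Q is optimal. So assume that Δ > 0.

Fix an integer m ≥ 1. Sample q₁, …, q_{km} independently, choosing q with probability ‖r(q)‖²/Δ. For nonempty I ⊂ [km], put r_I = min_{t∈I} ‖r(q_t)‖. An *offset* is either the zero vector or a vector of the form

$$\left(\frac{i\,r_I}{8m}\right)^2\sum_{t\in I}\frac{r(q_t)}{\|r(q_t)\|^2},
\qquad 1\le|I|\le4m,\quad i\in\{0,\dots,8m\}.$$

Let X consist of all sums of an offset and an average of m members of B, with repetition allowed. We have

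$$\sum_{j\le4m}\binom{km}j\le k^{4m}(1+1/k)^{km}\le k^{4m}e^m ,$$

so |X| ≤ (8m+1)e^m k^{5m}. This is k^{O(m)} for k ≥ 2.

For a part S of the optimal clustering σ, let μ_S be its centroid, and put V_S = Σ_{q∈S} ‖q − μ_S‖².

**Lemma 8.** *The quantity Z = Σ_{S∈σ} |S|·dist(μ_S, X)² satisfies E[Z] ≤ 52ρ·OPT/m.*

*Proof:* Fix a part S and put

$$n=|S|,\qquad \Delta_S=\sum_{q\in S}\|r(q)\|^2,\qquad W=\max(\Delta_S,\Delta/k),\qquad \zeta^2=\frac W{mn}.$$

Write μ_S = b̄ + r̄, where b̄ and r̄ are the means of b and r over S. We approximate the two terms separately.

For the first term,

$$\sum_{q\in S}\|b(q)-\bar b\|^2\le\sum_{q\in S}\|b(q)-\mu_S\|^2\le2W+2V_S .$$

Averaging m independent uniform samples of b over S divides the variance by m. So some average b′ of m members of B satisfies

$$n\|b'-\bar b\|^2\le(2W+2V_S)/m. \tag{IV.1}$$

For the second term, let S′ = {q ∈ S : ‖r(q)‖ ≥ ζ} and r′ = (1/n) Σ_{q∈S′} r(q). Then ‖r̄ − r′‖ ≤ ζ, and Cauchy–Schwarz gives ‖r′‖² ≤ Δ_S/n ≤ mζ². Define

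$$N_S=\lceil m\Delta/W\rceil,\qquad \omega=\frac{\Delta}{nN_S},\qquad I=\{t\le N_S: q_t\in S'\},\qquad
\xi=\omega\sum_{t\in I}\frac{r(q_t)}{\|r(q_t)\|^2}.$$

Since Δ/k ≤ W ≤ Δ, we have N_S ≤ km, N_S ≤ 2mΔ/W and ω ≤ ζ². The samples are independent, so

$$E\,\xi=\frac{\omega N_S}{\Delta}\sum_{q\in S'}r(q)=r',\qquad
E\|\xi-r'\|^2\le\frac{\omega^2N_S|S'|}{\Delta}\le\omega\le\zeta^2 .$$

The size of I is binomial with mean at most N_SΔ_S/Δ ≤ 2m. By Chebyshev's inequality, Pr[|I| > 4m] ≤ 1/(2m).

We now round ξ to an offset ξ′. If I is empty or |I| > 4m, take ξ′ = 0. Otherwise r_I ≥ ζ ≥ √ω, so i = ⌊8m√ω/r_I⌋ lies in {0, …, 8m}. Let ξ′ be the offset given by I and i. Its coefficient differs from ω by at most 2√ω·r_I/(8m), and it multiplies a vector of norm at most 4m/r_I. Thus ‖ξ − ξ′‖ ≤ √ω ≤ ζ whenever |I| ≤ 4m. It follows that

$$E\|\xi'-r'\|^2\le2\zeta^2+2\zeta^2+\frac{m\zeta^2}{2m}=\frac92\zeta^2. \tag{IV.2}$$

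The point b′ + ξ′ belongs to X. Combining (IV.1), (IV.2) and ‖r̄ − r′‖ ≤ ζ gives

$$n\,E\left[\mathrm{dist}(\mu_S,X)^2\right]\le3\left(\frac{2W+2V_S}m+\frac{11}2n\zeta^2\right)\le\frac{6V_S+23W}m .$$

Over all parts, the values V_S sum to at most OPT, and the values W sum to at most 2Δ ≤ 2ρ·OPT. ∎

**Lemma 9.** *Let 0 < ε ≤ 1 and m = ⌈1300ρ/ε²⌉. Probe at every point of X, and output the best set of at most k answers, found by exhaustive search. Then E[ALG] ≤ (1+ε)OPT.*

*Proof:* Let S be a part of σ with center c ∈ Ĉ. Let x be a point of X nearest to μ_S, and let a be the answer to the probe at x. Since ‖a − x‖ ≤ ‖c − x‖, we have

$$\|a-\mu_S\|\le\|c-\mu_S\|+2\,\mathrm{dist}(\mu_S,X).$$

Serve S from a. Then (II.1) and Cauchy–Schwarz give

$$\mathrm{ALG}\le\mathrm{OPT}+4\sqrt{\mathrm{OPT}\cdot Z}+4Z .$$

Lemma 8 gives E[Z] ≤ ε²·OPT/25. By Jensen's inequality, the expected ratio is at most 1 + 4ε/5 + 4ε²/25 ≤ 1 + ε. ∎

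### § IV-B. Lower Bound

**Lemma 10.** *Let k ≥ 2 and 0 < ε ≤ 1/30. Put j = ⌊log₂ k⌋, p = ⌊1/(200ε²)⌋ and D = jp. Every adaptive randomized algorithm that makes at most e^{D/288}/(2k) probes has an instance in ℝ^{D+1} on which E[ALG] > (1+ε)OPT.*

*Proof:* Let Q = {±1/√D}^D, placed in the hyperplane where the last coordinate is 0. Split the first D coordinates into j blocks of length p. Put α = 1/√(3p).

*Hidden centers.* Draw z uniformly from Q. The hidden centers are the 2^j ≤ k points obtained from z by negating any collection of blocks. Each of them is uniformly distributed on Q.

If Y is a sum of p independent random signs, Hölder's inequality gives

$$E|Y|\ge (EY^2)^{3/2}/(EY^4)^{1/2}\ge\sqrt{p/3}.$$

For uniform q ∈ Q, the largest inner product of q with a hidden center therefore has mean at least (j/D)√(p/3) = α. Hence OPT ≤ (2 − 2α)|Q|.

*Decoys.* Fix a finite set 𝒴 of unit vectors in ℝ^D such that max_{y∈𝒴} ⟨x, y⟩ ≥ ‖x‖/2 for all x. The decoys are the points (y/6, ±β) with y ∈ 𝒴, where β > 0 is chosen so that their squared norm is 1 − α/2. The set P consists of the decoys and the hidden centers. Note that OPT > 0, since p ≥ 2.

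For a unit vector y and uniform q ∈ Q, we have E e^{t⟨q,y⟩} ≤ e^{t²/(2D)}. So for any k unit vectors, the standard maximal inequality gives

$$E\max_{i\le k}\langle q,y_i\rangle\le\sqrt{2\ln k/D}\le\sqrt{3/p}=3\alpha ,$$

where we used ln k ≤ 2j ln 2. An output consisting only of decoys thus costs at least (2 − 3α/2)|Q|. This is at least (1 + α/4)OPT.

*Probes.* Consider a probe at x̃ = (x, x_{D+1}). Some decoy is at squared distance at most ‖x̃‖² + 1 − α/2 − ‖x‖/6 from it. A hidden center c is at squared distance ‖x̃‖² + 1 − 2⟨x, c⟩. So c can be returned only if ⟨x, c⟩ > ‖x‖/12. For fixed x, Hoeffding's inequality and a union bound show that this holds for some hidden center with probability at most ke^{−D/288}.

Fix the coins, and run the algorithm against the decoys alone, with lexicographic tie-breaking. This produces a sequence of probes that does not depend on z. With probability at least 1/2 over z, none of these probes can return a hidden center. In that event the run against P is identical, and its output consists only of decoys.

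Since ALG ≥ OPT always, the mean of ALG/OPT over z and the coins is at least 1 + α/8. This exceeds 1 + ε, because α ≥ ε√(200/3) > 8ε. Some fixed z attains at least the mean. ∎

### § IV-C. Combining the Bounds

Apply Lemma 9 with any constant ρ. In Lemma 10 we have j ≥ (log₂ k)/2 and 2k ≤ k², so e^{D/288}/(2k) = k^{Ω(1/ε²)} once ε is below an absolute constant. This proves the following.

**Theorem 4.** *There is an absolute constant ε₀ > 0 such that, for all k ≥ 2 and 0 < ε ≤ ε₀, the number of exact probes necessary and sufficient to guarantee E[ALG] ≤ (1+ε)OPT in all dimensions is k^{Θ(1/ε²)}. The upper bound uses nonadaptive probes. The lower bound holds for adaptive randomized algorithms in dimension O(ε⁻² log k).*

## V. Conclusions and Future Work

The ratio 5 of McClain and Kumar is tight for their algorithm as k grows. With the same number of probes, snapping a suitably random clustering gives expected ratio 3. In unrestricted dimension this is the best constant for every budget between k and k^{1+o(1)}, and expected ratio 1 + ε takes k^{Θ(1/ε²)} probes for k ≥ 2 and small ε.

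Several questions remain open. We do not know the best ratio of a deterministic algorithm with exactly k probes. Our lower bounds need the dimension to grow, so smaller ratios may be possible for low-dimensional embeddings of road networks. It would also be interesting to know whether k^{1+O(ε)} probes suffice for ratio 3 − ε, which would match Theorem 3.
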